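# A Short Proof of the Average Complexity Bound for Nearest-Neighbor Search in Dissimilarity Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the bound $k+(\alpha/\beta)^{2d}$ of Faragó, Linder, and Lugosi on the asymptotic expected number of dissimilarity calculations in their nearest-neighbor algorithm, run with $k$ basis points at level $(\alpha,\beta)$. As in the original proof, the data and the query are i.i.d. in a bounded set, and the probability of a small ball is $f(x)r^d$ up to a uniformly vanishing relative error. If only the absolute error of the normalized ball probability is required to vanish uniformly, which is the literal wording of the original hypothesis, the bound is shown to be false in general but true in $d$-dimensional normed spaces.**

***Index Terms*—Average complexity, dissimilarity spaces, exchangeability, nearest-neighbor search, probabilistic analysis of algorithms.**

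## I. Introduction

In many pattern recognition tasks, comparing two objects is so expensive that the cost of a nearest-neighbor search is essentially the number of comparisons. The methods of Sethi [1] and Vidal [2] save comparisons by using stored distances to rule out most candidates. Faragó, Linder, and Lugosi [3] isolated the common principle in a simple algorithm that needs neither coordinates nor the triangle inequality. Their main result [3, Theorem 3] bounds its asymptotic expected cost by an explicit constant. Later analyses, based on exchangeable queries [4] or on the growth rate of balls [5], concern other algorithms, and we know of no other proof of this theorem.

The proof in [3] first applies the infinite Ramsey theorem to show that bounded discrete sets are finite. Two exhaustion arguments then give a uniform lower bound on the probabilities of balls of a fixed radius. Finally, the expected number of points near the query is written as a quotient of expectations, which is truncated and evaluated in the limit. The proof below needs no lemmas. The first two stages are replaced by a grid on a bounded subset of $\mathcal R^k$, and the third by one inequality between a closed ball and an open ball, which also takes care of ties.

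The ingredients are familiar. The reduction to a ball around the query and the use of symmetry come from [3]. A similar one-sided comparison with an event of probability $1/n$ is used for $k$-d trees by Bazzani and Dasgupta [6, proof of Theorem 2]. Bounding a nearest-neighbor distance through empty grid cells is standard in Euclidean space [7, Ch. 6], [8, Ch. 19]. The observation here is that the algorithm's own table of dissimilarities supplies such a grid.

Section II recalls the algorithm. Section III proves the bound, with the same constant and in the same spaces as [3], under the regularity condition in the form that the proof in [3] uses. The literal wording of that condition is weaker. Two supplementary results, proved in the appendices, show that the literal version suffices in $\mathcal R^d$ with exponent $d$ and does not suffice in general. Section IV contains some remarks.

## II. The Algorithm

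The definitions and the algorithm are those of [3].

*Definition 1:* A *dissimilarity space* is a nonempty set $D$ with a symmetric function $\rho:D\times D\to[0,\infty)$ that vanishes exactly on the diagonal. A set $H\subset D$ is *bounded* if $\rho$ is bounded on $H\times H$.

*Definition 2:* Given $z_1,\ldots,z_k\in D$, write
$$\phi(x)=(\rho(x,z_1),\ldots,\rho(x,z_k))\in\mathcal R^k .$$
These points are a *basis at level* $(\alpha,\beta)$ for $H$, where $\alpha\ge\beta>0$, if
$$\beta\rho(x,y)\le\|\phi(x)-\phi(y)\|_\infty\le\alpha\rho(x,y),\qquad x,y\in H. \tag{1}$$
The space is *finite dimensional* if every bounded set has a basis, with $k,\alpha,\beta$ independent of the set.

Fix a bounded set $H$ and a basis for it. The sample points $X_1,\ldots,X_n$ and the query $X$ lie in $H$.

*Algorithm 1:* **Preprocessing.** Store $\phi(X_1),\ldots,\phi(X_n)$.

**Search.**

STEP 1: Compute $\phi(X)$ and the numbers $\gamma(X_i)=\|\phi(X_i)-\phi(X)\|_\infty$.

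STEP 2: Keep the points $X_i$ with $\gamma(X_i)\le(\alpha/\beta)\min_j\gamma(X_j)$. These points are said to *survive*.

STEP 3: Evaluate $\rho(X,X_i)$ for each survivor, and return a survivor with the least value.

The answer is correct because, by (1), a nearest neighbor $X_i$ satisfies
$$\gamma(X_i)\le\alpha\rho(X,X_i)\le\alpha\rho(X,X_j)\le(\alpha/\beta)\gamma(X_j)$$
for every $j$, and so survives. If $T_n$ is the number of survivors, the search makes $F_n=k+T_n$ dissimilarity calculations.

## III. Probabilistic Analysis

Let $D$ carry a $\sigma$-algebra for which $\rho$ is jointly measurable, and let $X,X_1,X_2,\ldots$ be i.i.d. with values in $H$. Denote the probabilities of closed and open balls by
$$p(x,r)=\Pr\{\rho(x,X)\le r\},\qquad q(x,r)=\Pr\{\rho(x,X)<r\}.$$
"Almost all" refers to the distribution of $X$.

*Condition 1:* There are $d>0$ and a function $f$, positive almost everywhere, such that $p(x,r)/r^d\to f(x)$ as $r\to0$, uniformly in relative error. That is, for each $\epsilon\in(0,1)$ there is an $r_0>0$ such that, for almost all $x$,
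$$(1-\epsilon)f(x)r^d\le p(x,r)\le(1+\epsilon)f(x)r^d,\qquad 0<r\le r_0. \tag{2}$$

*Remark:* In [3], the hypothesis is worded as uniform convergence of $p(x,r)/r^d$ to $f(x)>0$, and it is applied in the form (2), in the display preceding equation (9) there. Uniform convergence in absolute error implies (2) when $f$ is bounded away from zero, but not in general. We return to this after the proof.

*Theorem 1 (Faragó, Linder, and Lugosi):* Under Condition 1,
$$\limsup_{n\to\infty}E(F_n)\le k+\left(\frac{\alpha}{\beta}\right)^{2d}. \tag{3}$$

The idea is that surviving is at most about $(\alpha/\beta)^{2d}$ times as likely as being the unique nearest neighbor, and the latter has probability at most $1/n$. The comparison can fail only when the query is alone in its cell of a fixed finite grid.

*Proof:* Let $n\ge2$, $c=(\alpha/\beta)^2$, and $R=\min_{i<n}\rho(X,X_i)$. If $X_n$ survives, then by (1), for every $i<n$,
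$$\beta\rho(X,X_n)\le\gamma(X_n)\le\frac{\alpha}{\beta}\gamma(X_i)\le\frac{\alpha^2}{\beta}\rho(X,X_i),$$
so $\rho(X,X_n)\le cR$. On the other hand, $\rho(X,X_n)<R$ says that $X_n$ is strictly closer to $X$ than all other sample points, and at most one of the $n$ points has this property. By symmetry and the independence of $X_n$ from $(X,R)$,
$$E(T_n)\le nE[p(X,cR)],\qquad nE[q(X,R)]\le1. \tag{4}$$

Fix $\epsilon\in(0,1)$, and put $\delta=r_0/c$ and $K=c^d(1+\epsilon)/(1-\epsilon)$. The lower bound in (2) also holds for $q(x,r)=\lim_{s\uparrow r}p(x,s)$, and the upper bound forces $p(x,0)=0$. Hence $p(x,cr)\le Kq(x,r)$ for almost all $x$ and all $0\le r\le\delta$. Using this when $R\le\delta$, and $p\le1$ otherwise, we get from (4)
$$E(T_n)\le K+n\Pr\{R>\delta\}. \tag{5}$$

By (1), $\phi(H)$ is bounded in $\mathcal R^k$. Cover it by finitely many disjoint half-open cubes of side $\beta\delta$, and let $\pi_1,\ldots,\pi_M$ be the probabilities that $\phi(X)$ falls in them. Again by (1), two points of $H$ mapped into the same cube have dissimilarity at most $\delta$. Thus, if $R>\delta$, the cube containing $\phi(X)$ contains none of $\phi(X_1),\ldots,\phi(X_{n-1})$, and so
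$$n\Pr\{R>\delta\}\le\sum_{j=1}^M n\pi_j(1-\pi_j)^{n-1}\longrightarrow0 \qquad (n\to\infty). \tag{6}$$
Therefore $\limsup_nE(T_n)\le K$. Letting $\epsilon\to0$ gives (3). □

It remains to discuss the literal wording of the hypothesis in [3].

*Condition 2:* There are $d>0$ and a function $f$, positive almost everywhere, such that $|p(x,r)/r^d-f(x)|\to0$ as $r\to0$, uniformly for $x$ outside a null set.

Every continuous density with bounded support in $\mathcal R^d$ satisfies Condition 2, by uniform continuity. Such a density need not satisfy (2). For the triangular density on $[0,1]$, for example, $f(x)\to0$ as $x\downarrow0$, while $p(x,r)$ stays away from zero for fixed $r$. Since densities in $\mathcal R^d$ are the application named in [3], we show in Appendix A that a small addition to our proof covers them.

*Theorem 2:* Let $D=\mathcal R^d$ and $\rho(x,y)=\|x-y\|$ for some norm. If Condition 2 holds with exponent equal to the dimension $d$, then (3) holds.

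In general, however, Condition 1 cannot be replaced by Condition 2, whatever the method of proof. The following is shown in Appendix B.

*Theorem 3:* In $\mathcal R^2$ with the maximum norm, there are a basis at level $(2,1)$ for $H=[0,1]^2$ and a distribution on $H$ satisfying Condition 2 with $d=1$, for which $\limsup_nE(F_n)=\infty$.

## IV. Conclusion

Under Condition 1, the constant average number of dissimilarity calculations follows from the symmetry of the sample, a comparison of two balls, and the boundedness of $\phi(H)$. Inequalities (5) and (6) also give a bound for each $n\ge2$, with a remainder that decays exponentially for fixed $\epsilon$. As in [3], the arithmetic in Steps 1 and 2 is not counted.

Uniformity and the grid serve only to average over the query. Suppose that the query is a fixed point $x\in H$ at which $p(x,r)/r^d$ has a finite positive limit. Then (5) holds with a $\delta$ depending on $x$, and its last term is $n(1-p(x,\delta))^{n-1}$, which tends to zero. Hence, even in the example of Theorem 3, the bound (3) is valid for almost every fixed query.

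## Appendix A

*Proof of Theorem 2:* Keep the notation $c$ and $R$, and note that (4) and (6) use no regularity condition. Given $\epsilon>0$, Condition 2 provides a $\delta>0$ such that, for almost all $x$ and all $0\le r\le\delta$,
$$p(x,cr)\le c^d(f(x)+\epsilon)r^d\le c^d\bigl(q(x,r)+2\epsilon r^d\bigr).$$
By (4),
$$E(T_n)\le c^d+2\epsilon c^d\,nE(R^d)+n\Pr\{R>\delta\}. \tag{7}$$

We bound $nE(R^d)$ by the classical packing argument (see, e.g., [9, Ch. 2]). Let $\Delta$ be the diameter of $H$. Around each of the $n$ points $X,X_1,\ldots,X_{n-1}$, place the open ball whose radius is half the distance to the nearest of the others. These balls are disjoint and lie in the ball of radius $3\Delta/2$ around $X$. Each radius is distributed as $R/2$. Comparing volumes and taking expectations gives $nE(R^d)\le(3\Delta)^d$. In (7), let $n\to\infty$ using (6), and then let $\epsilon\to0$. □

## Appendix B

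*Proof of Theorem 3:* On $[-L,L]^2$, the points $z_1=(-3L,0)$ and $z_2=(0,-3L)$ give $\phi(x)=x+(3L,3L)$, so (1) holds with $(\alpha,\beta)=(2,1)$. In particular, the space is finite dimensional. Take $L=1$. A sample point then survives exactly when its distance from $X$ is at most twice the nearest-neighbor distance.

The distribution will be carried by vertical segments, with light segments placed at many different distances from each heavy one. Let $X=(A,U)$ and $X_i=(A_i,U_i)$ have independent coordinates, where $U$ has the triangular density $g(u)=\max(0,2-|4u-2|)$ and $A$ has the following discrete distribution $\nu$. For $m=1,2,\ldots$, put
$$b_m=2^{-m},\qquad S_m=\{4^{-j}: j=m+1,\ldots,m+4^m\},$$
and choose an integer $n_m\ge2$ so large that
$$\sum_{s\in S_m}\frac1{4n_ms}\le2^{-m-1}.$$
The $m$th *group* of atoms consists of $b_m$ and the points $b_m+s$, $s\in S_m$. Give $b_m+s$ the mass $1/(4n_ms)$, and give $b_m$ the mass that brings the total of the group to $2^{-m}$. Then $\nu$ is a probability distribution on $[0,1]$ with $\nu\{b_m\}\ge2^{-m-1}$. Every atom is isolated, and no other atom lies within distance $s/2$ of $b_m+s$.

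We first check Condition 2. For an atom $a$,
$$\frac{p((a,u),r)}{r}=\nu[a-r,a+r]\cdot\frac1r\int_{u-r}^{u+r}g(t)\,dt .$$
The second factor is at most $4$ and tends to $2g(u)$ uniformly. For the first factor, fix $N$. When $r$ is small enough, no atom of the first $N$ groups is within distance $r$ of any other atom. Then, for every atom $a$, all other atoms in $[a-r,a+r]$ belong to groups beyond the $N$th, so
$$0\le\nu[a-r,a+r]-\nu\{a\}\le2^{-N}.$$
The product therefore converges uniformly to $f(a,u)=2\nu\{a\}g(u)$, which is positive almost everywhere.

Now let $n=n_m$. For $s\in S_m$, let $G_s$ be the event that
$$A=b_m+s,\quad A_n=b_m,\quad |U-U_n|\le s,\quad\text{and}\quad \rho(X,X_i)>s/2\ \text{ for all } i<n.$$
On $G_s$ we have $\rho(X,X_n)=s$, so $X_n$ survives.

To estimate $\Pr(G_s)$, divide $[0,1]$ into $1/s$ intervals of length $s$. By the Cauchy–Schwarz inequality, $U$ and $U_n$ fall in the same interval with probability at least $s$. Also, since $g\le2$,
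$$p((b_m+s,u),s/2)\le\frac1{4ns}\cdot2s=\frac1{2n}.$$
By the union bound, given any $X$ and $X_n$ meeting the first three requirements of $G_s$, the fourth holds with probability at least $1/2$. Hence
$$\Pr(G_s)\ge\frac1{4ns}\cdot2^{-m-1}\cdot s\cdot\frac12=\frac{2^{-m-4}}{n}.$$
The $4^m$ events $G_s$ are disjoint, so
$$E(T_{n_m})\ge n_m\sum_{s\in S_m}\Pr(G_s)\ge2^{m-4}.$$
Since $T_n\le n$, this forces $n_m\to\infty$, and thus $\limsup_nE(F_n)=\infty$. □
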